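# How Deep Does a Hierarchical Clustering Need to Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the quality of a hierarchical clustering depends on its depth under the Moseley–Wang (MW) and Cohen-Addad et al. (CKMM) objectives. Following Naumov, Yaroslavtsev and Avdiukhin (AAAI'21), we allow non-binary trees and measure a tree by its advantage over a random tree. We give an algorithm that, for arbitrary real weights and in expected polynomial time, converts any tree into one of depth $O(\frac1\varepsilon\log\frac1\varepsilon)$ with $O(\frac1\varepsilon\log^4\frac1\varepsilon)$ internal nodes, keeping a $1-\varepsilon$ fraction of the advantage. Neither bound depends on the number of points.

We prove that this depth is optimal up to a constant factor, even for the unnormalized CKMM objective. Previously, Vainstein et al. (AISTATS'21) obtained $O(1/\varepsilon^2)$ internal nodes for unnormalized CKMM, with an additive error that can exceed the entire advantage.

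## 1 Introduction

A binary hierarchy on $n$ points has $n-1$ internal nodes and can have depth $n-1$. A hierarchy meant to be browsed should be much shallower, and scalable methods such as BIRCH (Zhang et al., 1996) and gHHC (Monath et al., 2019) return non-binary trees. On the other hand, the objectives of Dasgupta (2016), Moseley and Wang (2017) and Cohen-Addad et al. (2019) are optimized by binary trees.

To compare such methods on embedding vectors, Naumov, Yaroslavtsev and Avdiukhin (2021) made two changes to MW and CKMM. They scored non-binary nodes by random binarization, and they normalized the objectives by subtracting the score of a random tree. A footnote in their paper observes that the first change may handicap non-binary methods under CKMM. We ask how much of this handicap is unavoidable: *what fraction of the optimal score can a tree of depth $h$ always achieve?*

The closest earlier work is by Vainstein et al. (2021). For nonnegative weights, they obtain a $1-\varepsilon$ fraction of the unnormalized optimum with $O(1/\varepsilon)$ internal nodes for MW and $O(1/\varepsilon^2)$ for CKMM. Their error bound is of order $\varepsilon n$ times the total weight, which gives no guarantee after normalization. For example, with random $0/1$ weights it is of order $\varepsilon n^3$, while a union bound shows that no tree beats a random one by more than $O(n^{5/2}\sqrt{\log n})$. We are not aware of an earlier bound for the normalized objectives that is independent of $n$.

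We show that the answer is $1-\Theta\!\left(\frac{\log h}{h}\right)$.

### 1.1 Preliminaries

**Trees.** A *tree* $T$ on a set $V$ of $n$ points is rooted, has leaf set $V$, and has at least two children at every internal node. We identify a node with its set of leaves and call it a *cluster*. The subtree at a cluster $B$ is $T_B$, and $\mathrm{LCA}(u,v)$ is the smallest cluster containing $u$ and $v$. The *depth* is the largest number of edges on a root-to-leaf path. A *star* is a tree of depth at most one. A triple is *resolved* as $uv|z$ if $z\notin\mathrm{LCA}(u,v)$. It is *unresolved* if its three pairs have the same LCA.

**Objectives.** We use the description of the objectives by triples (Charikar et al., 2019), as extended to non-binary trees by Naumov et al. (2021).

**Definition 1.1.** Let
$$K_T(u,v)=\#\{z: uv|z\}+\tfrac13\,\#\{z:\{u,v,z\}\text{ is an unresolved triple}\}.$$
For similarities $w$ and distances $d$, the MW and CKMM objectives maximize
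$$Q_M(T)=\sum_{u<v}w_{uv}K_T(u,v),\qquad Q_C(T)=\sum_{u<v}d_{uv}\bigl(n-K_T(u,v)\bigr).$$

For binary trees $K_T(u,v)=n-|\mathrm{LCA}(u,v)|$, which gives the usual definitions.

**Normalization.** In a random binary tree, $K_T(u,v)$ has mean $(n-2)/3$.

**Definition 1.2.** For real weights $w$, the *advantage* of $T$ is
$$\mathrm{adv}(T)=\sum_{u<v}w_{uv}\Bigl(K_T(u,v)-\frac{n-2}3\Bigr)=\sum_{uv|z}\Bigl(w_{uv}-\frac{w_{uv}+w_{uz}+w_{vz}}3\Bigr).$$
We write $\mathrm{OPT}=\max_T\mathrm{adv}(T)$.

The normalized MW score of Naumov et al. is $\mathrm{adv}(T)$ divided by a quantity independent of $T$. The same holds for normalized CKMM with $w=-d$. Three facts follow from the definition.

- **(F1)** Adding a constant to all weights does not change the advantage.
- **(F2)** A star has advantage $0$. Replacing a subtree $T_B$ by $T'_B$ changes $\mathrm{adv}(T)$ by $\mathrm{adv}(T'_B)-\mathrm{adv}(T_B)$, where both terms are computed on $B$ alone.
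- **(F3)** Every tree has a binary refinement with at least the same advantage: arrange the children of each node along a path in random order. The leaves of every tree can be permuted to make its advantage nonnegative, since a random permutation has mean advantage $0$. The method of conditional expectations finds both in polynomial time.

In particular, $\mathrm{OPT}\ge0$, and a binary tree attains it.

### 1.2 Our Contributions

**Shallow trees keep the advantage.** In Section 2 we give an algorithm, Bundle and Conquer, that reduces any tree to depth $O(\frac1\varepsilon\log\frac1\varepsilon)$ while losing at most an $\varepsilon$ fraction of its advantage. It can be applied to the output of any clustering method.

**Fewer clusters for CKMM.** The output has $O(\frac1\varepsilon\log^4\frac1\varepsilon)$ internal nodes. This improves the bound of Vainstein et al. almost quadratically, under a stronger guarantee.

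**A matching lower bound.** In Section 3 we construct distances on which every tree of depth $h$ loses an $\Omega(\log h/h)$ fraction of the CKMM optimum. The worst-case depth needed for a $1-\varepsilon$ fraction of the optimum is therefore as follows.

| Objective | Previous upper bound | Tight bound |
|---|---|---|
| MW | $O(1/\varepsilon)$ | $\Theta(1/\varepsilon)$ |
| CKMM | $O(1/\varepsilon^2)$ | $\Theta(\frac1\varepsilon\log\frac1\varepsilon)$ |
| Normalized MW or CKMM | $n-1$ | $\Theta(\frac1\varepsilon\log\frac1\varepsilon)$ |

## 2 Bundle and Conquer

The difficult part of a tree is its *spine*, the path from the root that always enters the larger child. Many tiny subtrees may hang from it. We shorten the spine by *bundling* consecutive hanging subtrees into one cluster.

Bundling can be expensive, because two points that were separated near the root now share a small cluster. Vainstein et al. control this cost for CKMM by spreading every bundle over a random comb, which multiplies the depth by $1/\varepsilon$. Our main idea is that bundling is cheap on average in a *locally optimal* tree. The inequalities stating that no subtree gains by moving down the spine can be combined to bound the cost of a suitable random bundling. Only the very top of the spine still needs a comb. Our local moves are sequences of the interchanges studied for MW by Jowhari (2024).

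> **Algorithm 1: Compress$(T,\eta)$** (details in Lemma A.3 and Appendix A.3)
> 1. Improve $T$ by local search.
> 2. Choose a random initial part of the spine carrying at most an $\eta$ fraction of the points. Spread its subtrees over $O(1/\eta)$ levels.
> 3. Cut the next part of the spine at random, and bundle each interval. After an $s$ fraction of the points has left the spine, a typical bundle of tiny subtrees holds a $\Theta(\eta s)$ fraction.

Compress leaves $O(\frac1\eta\log\frac1\eta)$ clusters containing more than $15/16$ of the points. We apply it at successive scales. Small clusters carry little advantage, so they can be compressed less accurately. Set
$$\mu_j=(31/32)^j,\quad D_j=\mu_j\ln(2/\mu_j),\quad J=\min\{j:D_j\le\varepsilon\},\quad \eta_j=\frac{\varepsilon(\sqrt{\mu_j}+1/J)}{4D_j}.$$
For real $t>0$, let $\mathcal P_t$ be the family of maximal clusters of size at most $t$ in the current tree.

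> **Algorithm 2: Bundle and Conquer$(T,\varepsilon)$**
>
> Make $T$ binary by (F3). For $j=0,\dots,J$:
> 1. Visit the nodes from the top down. Whenever a subtree has negative advantage, permute its leaves by (F3).
> 2. Choose $t\in[\mu_jn,\frac{31}{30}\mu_jn]$ minimizing $\sum_{B\in\mathcal P_t}\mathrm{adv}(T_B)$.
> 3. If $j<J$, replace $T_B$ by Compress$(T_B,\eta_j)$ for every $B\in\mathcal P_t$ with $|B|>\mu_{j+1}n$.
> 4. If $j=J$, replace $T_B$ by a star for every $B\in\mathcal P_t$.

**Theorem 2.1** (Proof in Appendix A). *For all real weights $w$, every tree $T$ and every $\varepsilon\in(0,1/2]$, there is a tree $T'$ such that:*

1. $\mathrm{adv}(T')\ge(1-\varepsilon)\,\mathrm{adv}(T)$;
2. *$T'$ has depth $O(\frac1\varepsilon\log\frac1\varepsilon)$ and $O(\frac1\varepsilon\log^4\frac1\varepsilon)$ internal nodes;*
3. *every node with more than two children is the root of a star on at most $\varepsilon n$ points.*

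*For rational input, $T'$ can be found in expected polynomial time.*

For nonnegative similarities or distances a random tree has nonnegative score, so the same factor $1-\varepsilon$ holds for $Q_M$ and $Q_C$. Since the theorem allows weights of both signs, it also has a form that does not mention weights.

**Corollary 2.2.** *For every $T$ and $\varepsilon\in(0,1/2]$, there is a distribution over trees $T'$ satisfying items 2 and 3 such that, for every pair $u,v$,*
$$\mathbb E\,K_{T'}(u,v)=(1-\varepsilon)K_T(u,v)+\varepsilon\,\frac{n-2}3.$$

**Proof.** Otherwise the vector $(1-\varepsilon)(K_T-\frac{n-2}3)$ lies outside the convex hull of the finitely many vectors $K_{T'}-\frac{n-2}3$. A strictly separating linear functional is a weight function contradicting Theorem 2.1. ∎

## 3 A Matching Lower Bound for the CKMM Objective

The logarithm in the depth comes from two competing requirements. Some distances force the points to leave the spine in nearly a prescribed order. Others force the points in a window of this order to leave at many different levels. In our instance the $j$-th window needs $\Omega(1/(\varepsilon j))$ levels of its own, and these demands form a harmonic sum.

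**Theorem 3.1** (Proof in Appendix B). *There is a constant $c>0$ such that, for every $h\ge2$, there are nonnegative distances on $O(h^2)$ points for which every tree $T$ of depth at most $h$ satisfies*
$$Q_C(T)\le\Bigl(1-c\,\frac{\log h}h\Bigr)\max_{T^*}Q_C(T^*),\qquad \mathrm{adv}(T)\le\Bigl(1-c\,\frac{\log h}h\Bigr)\mathrm{OPT},$$
*with $\mathrm{OPT}>0$. The second bound also holds for a set of unit vectors, both for MW with cosine similarity and for CKMM with squared Euclidean distance.*

As usual for CKMM, distances need not satisfy the triangle inequality.

**Comparison with MW.** For unnormalized MW, depth $O(1/\varepsilon)$ suffices by Vainstein et al. (2021, Theorem 3.1). It is also necessary. Fix $z$, and give weight $1$ to the pairs containing $z$ and weight $0$ to the others. The optimum scores $1$ on every triple $\{u,v,z\}$. At depth $h$, at least a $1/h-o(1)$ fraction of the pairs $u,v$ satisfy $\mathrm{LCA}(u,z)=\mathrm{LCA}(v,z)$, and their triples score at most $2/3$.

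**Other scores for non-binary trees.** For CKMM, Vainstein et al. weight a pair by the total size of the two children of its LCA that meet it. This is at most $n-K_T(u,v)$, and on our output the difference is at most $\varepsilon n$ by item 3. Since $\max Q_C\ge\frac23n\sum d_{uv}$, both of our bounds for approximating the unnormalized optimum also hold under their convention.

## 4 Conclusion and Future Work

In the worst case, restricting a hierarchy to depth $h$ costs a $\Theta(\log h/h)$ fraction of its normalized score, however large the dataset is.

For the number of internal nodes, our bounds $\Omega(\frac1\varepsilon\log\frac1\varepsilon)$ and $O(\frac1\varepsilon\log^4\frac1\varepsilon)$ still differ. We have not optimized the constants or the running time, and a near-linear-time version for embedding vectors would be useful. Our hard instances have dimension $n$, which leaves open the depth needed in fixed dimension.

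## A Analysis of Bundle and Conquer

### A.1 Notation and Proof Outline

Let $w(B)$ be the total weight of the pairs inside $B$, and let $w(A,B)$ be the total weight between disjoint sets $A$ and $B$. By (F1) we assume $w(V)=0$. Put $\theta=\mathrm{OPT}/n$ and $\alpha_+=\max(\alpha,0)$. All implied constants are absolute.

For $f,g\in\mathbb R^V$, let
$$q(f)=\sum_{u<v}w_{uv}f_uf_v,\qquad q(f,g)=q(f+g)-q(f)-q(g).$$
The second form is bilinear, and $q(1_A,1_B)=w(A,B)$ for disjoint $A,B$.

We decompose the objective by cluster size, as in Charikar and Chatziafratis (2017). For a binary tree $T$, let $\Phi(t)=\sum_{B\in\mathcal P_t}w(B)$ and $G(t)=\int_0^t\Phi(s)\,ds$. Then
$$G(t)=\sum_{u<v}w_{uv}\bigl(t-|\mathrm{LCA}(u,v)|\bigr)_+,\qquad G(t)=\mathrm{adv}(T)\ \text{ for }t\ge n.\tag{1}$$

**Positive weight is bounded by the optimum.** Lemma A.1 bounds $w(B)$ from above by $O(\theta)$. It gives no bound from below, and the rest of the proof deals with this asymmetry.

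**Small clusters carry little advantage.** Lemma A.2 shows that clusters of size about $\mu n$ carry an $O(\mu\log(2/\mu))$ fraction of the optimum.

**The spine can be shortened.** Lemma A.3 analyzes Compress on an optimal tree. In Appendix A.3 we combine the scales and then replace optimality by polynomially many tests.

### A.2 Auxiliary lemmas

**Lemma A.1.**

- *(a) $q(f)\le12\theta$ for every $f\in[-1,1]^V$.*
- *(b) $\sum_i w(B_i)_+\le12\theta$ for all pairwise disjoint sets $B_i$.*
- *(c) $|q(f,g)|\le48\theta+|q(f)|+|q(g)|$ for all $f,g\in[-1,1]^V$.*

**Proof.** We first show that $w(B)\le3\theta$ for every set $B$. Suppose $w(B)>0$, and let $A=V\setminus B$, $a=|A|$ and $b=|B|$. Joining a star on $A$ and a star on $B$ gives advantage
$$\frac{n+2b-2}3\,w(A)+\frac{n+2a-2}3\,w(B).$$

Alternatively, hang the points of $A$ in random order along a path above a star on $B$. The mean of $K_T$ is $(a-2)/3$ inside $A$, $(a-1)/2$ between $A$ and $B$, and $(n+2a-2)/3$ inside $B$. Since $w(A,B)=-w(A)-w(B)$, the expected advantage is
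$$-\frac{a+1}6\,w(A)+\frac{2n+a-1}6\,w(B).$$
Depending on the sign of $w(A)$, one of the two expressions is at least $n\,w(B)/3$. Hence $w(B)\le3\theta$.

For a sign vector $f=1_A-1_B$ we have $q(f)=2w(A)+2w(B)\le12\theta$. Since $q$ is affine in each coordinate, (a) follows. For (b), give each $B_i$ of positive weight an independent random sign, set $f=0$ elsewhere, and take expectations in (a). For (c), use $\pm q(f,g)=q(f\pm g)-q(f)-q(g)$ and apply (a) to $(f\pm g)/2$. ∎

**Lemma A.2.** *Let $T$ be a binary tree in which every subtree has nonnegative advantage, and let $0<\mu\le1$. For some $t\in[\mu n,\frac{31}{30}\mu n]$,*
$$\sum_{B\in\mathcal P_t}\mathrm{adv}(T_B)=O\bigl(\mu\ln(2/\mu)\bigr)\,n\theta.$$

**Proof.** Grouping the pairs in (1) by their member of $\mathcal P_t$ gives
$$G(t)=\sum_{B\in\mathcal P_t}\bigl(\mathrm{adv}(T_B)+\kappa_Bw(B)\bigr),\qquad \kappa_B=t-|B|+\frac{|B|-2}3.$$
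Singletons contribute nothing, and $0\le\kappa_B\le t$ for all other $B$. By Lemma A.1(b), $G(t)\le12\theta t$, and the negative parts of the numbers $w(B)$ sum to at most $12\theta-\Phi(t)$. Therefore
$$\sum_{B\in\mathcal P_t}\mathrm{adv}(T_B)\le t\bigl(24\theta-\Phi(t)\bigr).\tag{2}$$

It remains to find $t$ for which $\Phi(t)$ is not too negative. Since all $\mathrm{adv}(T_B)\ge0$,
$$t\Phi(t)-G(t)\le\sum_{B\in\mathcal P_t}(t-\kappa_B)w(B)\le12\theta t.$$
Thus $(G(t)/t)'\le12\theta/t$ except at finitely many points. Integrating from $t$ to $n$ and using $G(n)\ge0$ gives $G(t)\ge-12\theta t\ln(n/t)$ for $t\le n$. For $t\ge n$ we have $G(t)\ge0$.

Let $t_0=\mu n$ and $t_1=\frac{31}{30}t_0$. Then
$$\int_{t_0}^{t_1}\Phi(t)\,dt\ge-12\theta t_1\ln(1/\mu)-12\theta t_0.$$
So $\Phi(t)\ge-O(\theta\ln(2/\mu))$ for some $t\in[t_0,t_1]$, and (2) finishes the proof. ∎

**Lemma A.3.** *For every $\eta\in(0,1/2]$, there is a binary tree with advantage at least $(1-\eta)\mathrm{OPT}$ and with $O(\frac1\eta\log\frac1\eta)$ clusters of size greater than $15n/16$.*

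**Proof.** We may assume $n\ge3$. By rescaling $\eta$, it suffices to lose $O(\eta)\,n\theta$ when $\eta\le1/16$. Let $T$ be an optimal binary tree.

**The spine.** Put $R_0=V$, and let $S_j,R_j$ be the children of $R_{j-1}$, with $|S_j|\le|R_j|$. Define
$$m_j=|S_j|/n,\qquad s_j=m_1+\dots+m_j,\qquad \rho_j=1-s_j.$$
Stop at the first index $N$ with $s_N\ge1/2$. Then $\rho_j>1/4$ for all $j\le N$.

A cluster $B\ne V$ belongs to $\mathcal P_t$ for an interval of values of $t$ whose length is the size of its sibling. Write $|\alpha|=2\alpha_+-\alpha$, and use Lemma A.1(b) and $G(n)\ge0$. This gives
$$\sum_{j=1}^N\bigl(m_j|w(R_j)|+\rho_j|w(S_j)|\bigr)\le\frac1n\int_0^n\sum_{B\in\mathcal P_t}|w(B)|\,dt\le24\theta.\tag{3}$$
In particular, $\sum_j|w(S_j)|\le96\theta$.

Set $x_{ij}=w(S_i,S_j)$, $y_j=w(S_j,R_j)$, and
$$Z_j=12\theta+\sum_{i\le j}y_i=12\theta-w(R_j)-\sum_{i\le j}w(S_i)\qquad(0\le j\le N).$$
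By Lemma A.1(b) and (3),
$$Z_j\ge0,\qquad |Z_j+w(R_j)|\le108\theta,\qquad \sum_{j=1}^Nm_jZ_j\le132\theta.\tag{4}$$
The indices with $s_j>1/4$ have $\sum m_j\ge1/4$. We can therefore fix $L\le N$ with
$$s_L>1/4,\qquad Z_L\le528\theta.$$
From now on we rearrange only $S_1,\dots,S_L$.

For an interval $I\subseteq[1,L]$ of indices, let $S_I=\bigcup_{i\in I}S_i$ and
$$X(I)=\sum_{i<j\in I}x_{ij}=w(S_I)-\sum_{i\in I}w(S_i).$$
For every family of disjoint intervals, Lemma A.1(b) and (3) give
$$\sum_IX(I)_+\le108\theta.\tag{5}$$

**Moving a subtree down.** Let $i<b\le L$, and move $S_i$ down the spine to just below $S_b$. The triples that change have one point in each of $S_i,S_j,R_j$ for some $i<j\le b$. Their resolved pair changes from $S_j\times R_j$ to $S_i\times R_j$. By optimality,
$$\sum_{j=i+1}^b\Bigl[m_j\Bigl(y_i-\sum_{i<k\le j}x_{ik}\Bigr)-m_iy_j\Bigr]\le0.$$
Let $c_{ij}\ge0$, for $1\le i<j\le L$, be nonincreasing in $j$. A nonnegative combination of the preceding inequalities gives
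$$\sum_i\Bigl(\sum_{j>i}c_{ij}m_j-\sum_{k<i}c_{ki}m_k\Bigr)y_i\ \le\ \sum_{i<k}x_{ik}\sum_{j\ge k}c_{ij}m_j.\tag{6}$$

**Bundling an interval.** To bundle $I=[a,b]$, give $R_{a-1}$ the children $S_I$ and $R_b$. Inside $S_I$, arrange $S_a,\dots,S_b$ along a path in their original order. The triples that change have one point in each of $S_i,S_j,R_b$ with $i<j$ in $I$. The advantage decreases by $n\ell(I)$, where
$$\begin{aligned}\ell(I)&=\sum_{i<j\in I}\bigl(m_iw(S_j,R_b)-\rho_bx_{ij}\bigr)\\&=\sum_{i<j\in I}m_iy_j-\sum_{i\in I}m_iX([i+1,b])-\rho_bX(I).\end{aligned}\tag{7}$$
By optimality, $\ell(I)\ge0$.

The next three propositions control the top of the spine and the bundles. Choose $\xi$ uniformly from $(0,\eta]$, and define $r\le L$ by $s_{r-1}<\xi\le s_r$.

**Proposition A.4.** $\mathbb E\,Z_{r-1}\le648\theta$.

**Proof.** Fix $b\le L$ and apply (6) with $c_{ij}=1$ for $j\le b$ and $c_{ij}=0$ otherwise. The right side is $\sum_{j\le b}m_jX([1,j])\le108\theta s_b$. By summation by parts, the left side is
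$$\sum_{i\le b}(s_b-s_i-s_{i-1})y_i=\sum_{j\le b}m_j(Z_{j-1}+Z_j)-s_b(Z_0+Z_b).$$
Hence the averages $A_b=s_b^{-1}\sum_{j\le b}m_j(Z_{j-1}+Z_j)$ satisfy $A_b\le Z_b+120\theta$. For $b\ge2$, it follows that
$$s_bA_b-s_{b-1}A_{b-1}=m_b(Z_{b-1}+Z_b)\ge m_b(A_{b-1}+A_b-240\theta).$$
This rearranges to $s_bA_{b-1}\le s_{b-1}A_b+240\theta m_b$, so $A_{b-1}\le\max(A_b,240\theta)$. Since $A_L\le648\theta$, every $A_b$ is at most $648\theta$.

The function $\tau\mapsto\int_0^\tau Z_{r(\xi)-1}\,d\xi$ is therefore at most $648\theta\tau$ at each $\tau=s_b$. It is linear between these points, so the bound also holds at $\tau=\eta$. ∎

Let $H=S_{[1,r-1]}$, $R=R_{r-1}$ and $\nu=\lceil1/\eta\rceil$. We rearrange $H$ into a comb, following the idea of Vainstein et al. (2021). Give each $S_i$ with $i<r$ one of $\nu$ colors. Make each nonempty color class a cluster, and hang these clusters along a path above $R$ in order of color. The subtrees on the sets $S_i$ and $R$ stay intact.

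**Proposition A.5.** *For each $r$, some comb decreases the advantage by at most $O(\eta)\,n(\theta+Z_{r-1})$.*

**Proof.** Choose the colors independently and uniformly, and let the sets $S_i$ in a class be siblings. Write $\tau=s_{r-1}<\eta$. Only triples meeting three different sets among $S_1,\dots,S_{r-1},R$ can change. Their original contribution to $Q_M/n$ is
$$\sum_{i<r}s_{i-1}y_i=\sum_{j<r}m_j(Z_{r-1}-Z_j)\le\eta Z_{r-1}.$$

Two sets receive the same color with probability $1/\nu$. A triple meeting three different sets $S_i$ gives each of its pairs expected share $1/3$, by symmetry. The new expected contribution is therefore
$$\frac{1-1/\nu}2\sum_{i<r}(\tau-m_i)w(S_i,R)+\sum_{i<j<r}\Bigl(\frac{1-\tau}\nu+\frac{\tau-m_i-m_j}3\Bigr)x_{ij}.$$
This is a linear combination of the numbers
$$w(H,R),\quad w(S_i,R),\quad X([1,r-1]),\quad w(S_i,H\setminus S_i),$$
whose coefficients have absolute values summing to $O(\eta)$.

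By (3), (4) and Lemma A.1(c), $|q(f,g)|=O(\theta+Z_{r-1})$ for $f,g\in\{1_V,1_R,1_{S_i}\}$. Since $1_H=1_V-1_R$, bilinearity gives the same bound for $|w(H)|$, $|w(H,R)|$, $|w(S_i,R)|$ and $|w(S_i,H\setminus S_i)|$. By (3) it also holds for $|X([1,r-1])|$. The expected loss thus satisfies the claimed bound, and so does the loss of some coloring. ∎

We now define the random bundling. Let $\bar s=s_L^{-1}\sum_{j\le L}m_js_j$, so that $\bar s\ge s_L/2>1/8$. Set
$$\phi_j=\eta(\bar s-s_j),\qquad \Lambda_j=\sum_{i<j}m_i\phi_i,\qquad p_j=\frac{(1-\phi_j)m_j}{\Lambda_j+m_j}.$$
The numbers $\phi_j$ strictly decrease, lie in $[-\eta,\eta]$, and satisfy $\sum_{j\le L}m_j\phi_j=0$. Hence $\Lambda_1=\Lambda_{L+1}=0$, and $0<\Lambda_j\le\eta$ for $1<j\le L$. Also,
$$1-p_j=\frac{\Lambda_{j+1}}{\Lambda_j+m_j},\tag{8}$$
so $0<p_j\le1$ and $p_L=1$.

Cut after each index $j$ with probability $p_j$, independently of the other cuts and of $\xi$. Let $\mathcal I$ be the resulting partition of $[1,L]$ into intervals. With $p_0=1$ and $g_{ij}=\prod_{i\le k<j}(1-p_k)$, we have
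$$\Pr\bigl[[a,b]\in\mathcal I\bigr]=p_{a-1}g_{ab}p_b,\qquad \sum_{i<j}m_ig_{ij}=\Lambda_j.\tag{9}$$
The second identity follows from (8) by induction on $j$.

**Proposition A.6.** $\mathbb E\sum_{I\in\mathcal I}\ell(I)=O(\eta\theta)$.

**Proof.** We apply (6) with $c_{ij}=g_{ij}p_j/m_j$. These coefficients are nonincreasing in $j$. Indeed, for $i<j<L$,
$$\frac{c_{i,j+1}}{c_{ij}}=\frac{\Lambda_{j+1}(1-\phi_j+\eta m_{j+1})}{(\Lambda_{j+1}+m_{j+1})(1-\phi_j)}\le1,$$
because $\eta\Lambda_{j+1}\le1-\phi_j$.

Since $p_L=1$, we have $\sum_{j\ge k}c_{ij}m_j=g_{ik}$, which is the probability that $i$ and $k$ share an interval. The right side of (6) is thus $\mathbb E\sum_{I\in\mathcal I}X(I)$. By (9), the coefficient of $y_i$ on the left is $(1-p_i)-p_i\Lambda_i/m_i=\phi_i$. Consequently,
$$\mathbb E\sum_{I\in\mathcal I}X(I)\ge\sum_{j\le L}\phi_jy_j=\eta\sum_{j<L}m_{j+1}Z_j+\phi_LZ_L-\phi_1Z_0\ge-540\eta\theta.\tag{10}$$
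Together with (5), this gives
$$\mathbb E\sum_{I\in\mathcal I}|X(I)|=O(\theta).\tag{11}$$

Since $\ell([a,b])\ge0$, we have $\ell([a,b])\le\ell([a,b])/\rho_b$. We divide the three terms of (7) by $\rho_b$ and bound their expected sums over $\mathcal I$.

*First term.* Let $b(j)$ be the last index of the interval containing $j$, and let $e_j=\mathbb E[1/\rho_{b(j)}]$. The sequence $e_j$ is nondecreasing and lies in $[1,4]$. The cuts before $j$ are independent of $b(j)$. By (9), the first term therefore contributes $\sum_j\psi_jy_j$, where $\psi_j=\Lambda_je_j$. We have $\psi_1=0$, and we put $\psi_{L+1}=0$. Then
$$\psi_j-\psi_{j+1}\le(\Lambda_j-\Lambda_{j+1})e_j\le4\eta m_j.$$
By (4),
$$\sum_j\psi_jy_j=\sum_j(\psi_j-\psi_{j+1})Z_j\le4\eta\sum_jm_jZ_j=O(\eta\theta).$$

*Second term.* Its contribution is $-\sum_{i<b}m_ig_{ib}p_bX([i+1,b])/\rho_b$. By (8),
$$m_i(1-p_i)=\frac{p_i\Lambda_{i+1}}{1-\phi_i}\le2\eta p_i.$$
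Thus $m_ig_{ib}p_b\le2\eta\Pr[[i+1,b]\in\mathcal I]$. The contribution is at most $8\eta\,\mathbb E\sum_I|X(I)|$, which is $O(\eta\theta)$ by (11).

*Third term.* Its contribution is $-\mathbb E\sum_IX(I)\le540\eta\theta$, by (10). ∎

**Continuation of the proof of Lemma A.3.** Replace $S_1,\dots,S_{r-1}$ by the comb of Proposition A.5, and leave $S_r$ in place. Add a cut after $r$, and bundle all resulting intervals in $[r+1,L]$.

These operations affect only triples meeting three different sets among $S_1,\dots,S_L,R_L$. Such a triple changes only if its first two sets are both in the comb or both in one bundle, and then only that operation matters. Hence the losses add.

We have $p_j\ge\frac{15}{16}\,m_j/(\eta+m_j)$, so $\Pr[r=j]\le\min(1,m_j/\eta)\le4p_j$. An interval $[a,b]$ is therefore bundled with probability at most
$$\bigl(p_{a-1}+\Pr[r=a-1]\bigr)g_{ab}p_b\le5\Pr\bigl[[a,b]\in\mathcal I\bigr].$$
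By $\ell\ge0$ and Propositions A.4–A.6, the total loss is bounded by a nonnegative random variable of mean $O(\eta)\,n\theta$.

It remains to count the clusters of size greater than $15n/16$. Both $R_L$ and its complement have fewer than $3n/4$ points, so every such cluster contains $R_L$. At most $\nu+2$ of them contain $R_r$. The others are sets $R_j$ with $j>r$, $s_j<1/16$ and a cut after $j$.

For such $j$, we have $\phi_i\ge\eta/16$ for all $i\le j$. Hence $\Lambda_j+m_j\ge\eta s_j/16$ and $p_j\le16m_j/(\eta s_j)$. The expected number of these cuts is at most
$$\frac{16}\eta\,\mathbb E\sum_{j>r}\frac{m_j}{s_j}\le\frac{16}\eta\,\mathbb E\ln\frac1\xi=\frac{16}\eta\Bigl(1+\ln\frac1\eta\Bigr).$$
By Markov's inequality, with probability at least $1/3$ both the loss and this count are at most three times their bounds in expectation. Finally, make the color classes binary by (F3). This creates no large cluster. ∎

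### A.3 Proof of the main theorem

**Existence.** We run Algorithm 2 on an optimal tree. For Compress$(T_B,\eta_j)$ we use the tree given by Lemma A.3 on $B$, with the weights recentered on $B$ by (F1). For $j<J$ we have $D_j>\varepsilon$, so $\eta_j<1/2$. Also $\eta_j=\Omega(\varepsilon)$ and $J=O(\log\frac1\varepsilon)$.

Step 1 preserves the shape of the tree. By (F2), each permutation increases the advantage of every subtree containing the permuted one. After one top-down pass, all subtrees therefore have nonnegative advantage. By Lemma A.2, Step 2 finds $t$ with
$$\sum_{B\in\mathcal P_t}\mathrm{adv}(T_B)=O(D_j)\,n\theta.$$
Step 3 loses at most an $\eta_j$ fraction of this amount, and Step 4 loses all of it. The total loss is
$$O\Bigl(D_J+\sum_{j<J}\eta_jD_j\Bigr)n\theta=O(\varepsilon)\,n\theta.$$

To bound the size, call a cluster *$j$-large* if it has more than $\mu_jn$ points. There are no $0$-large clusters. After round $j<J$, a $(j+1)$-large node is of one of two kinds.

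- It has more than $t$ points, and so it was already a $j$-large node.
- It lies in a compressed cluster $B$ and has more than $\mu_{j+1}n=\frac{15}{16}\cdot\frac{31}{30}\mu_jn\ge\frac{15}{16}|B|$ points.

Each compressed cluster contains at most $k_j=O(\eta_j^{-1}\log\frac1\varepsilon)$ nodes of the second kind. There are at most $1/\mu_{j+1}$ compressed clusters, and they are disjoint. So the number of $J$-large nodes on any root-to-leaf path is at most
$$\sum_{j<J}k_j=O\Bigl(\frac1\varepsilon\log\frac1\varepsilon\Bigr)\sum_{j\ge0}\sqrt{\mu_j}\,\ln\frac2{\mu_j}=O\Bigl(\frac1\varepsilon\log\frac1\varepsilon\Bigr).$$
Their total number is at most
$$\sum_{j<J}\frac{k_j}{\mu_{j+1}}=O\Bigl(\frac J\varepsilon\log\frac1\varepsilon\Bigr)\sum_{j<J}\ln\frac2{\mu_j}=O\Bigl(\frac1\varepsilon\log^4\frac1\varepsilon\Bigr).$$

After Step 4, every other internal node is the root of a star on $O(\varepsilon n)$ points. The tree above these stars is binary, so they outnumber the $J$-large nodes by at most one. Dividing $\varepsilon$ by a constant proves items 1–3.

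**Running time.** We may assume $\varepsilon\ge1/n$. Otherwise (F3) gives a binary tree with advantage at least $\max(\mathrm{adv}(T),0)$, and this tree already satisfies the theorem. Let $M=\max|w_{uv}|$ for the centered weights. If $M=0$, all trees have advantage $0$ and we return a balanced tree of stars, so assume $M>0$.

The proof of Lemma A.1 is constructive. Given $f\in[-1,1]^V$ with $q(f)>0$, rounding its coordinates and using conditional expectations produces a binary tree with advantage at least $n\,q(f)/12$. Taking $f=1_{\{u\}}\pm1_{\{v\}}$ gives advantage at least $nM/12$. Let $T_0$ be the better of this tree and the binarized input.

Round the weights to multiples of $\varepsilon M/n^2$. This changes every advantage by at most $\varepsilon Mn/6\le2\varepsilon\,\mathrm{adv}(T_0)$, which is absorbed by rescaling $\varepsilon$. In the new unit the weights are integers of magnitude $O(n^3)$. Advantages of binary trees on the same set then differ by integers, so every sequence of strict improvements has polynomial length.

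To implement Compress on a set $B$, recenter the weights on $B$ and put $\theta=\mathrm{adv}(T_B)/|B|\ge0$. The proof of Lemma A.3 uses optimality only through the following conditions.

1. No downward move of one $S_i$, and no bundling of one interval, improves the tree.
2. The bound of Lemma A.1(b) holds for each $\mathcal P_t$, for each family $\{S_1,\dots,S_j,R_j\}$, and for each family of sets $S_I$ over disjoint intervals.
3. The bound of Lemma A.1(a) holds for $(f\pm g)/2$, where $f,g$ are indicators of sets among the $R_j$ and $S_i$.

All of these can be tested in polynomial time, with the worst family of intervals found by dynamic programming. Any violation yields a strictly better binary tree, either directly or through the construction above. We repeat until all tests pass.

The proof of Lemma A.3 then applies with this $\theta$, and it loses at most an $\eta$ fraction of the current advantage. We find the coloring by conditional expectations. We resample $\xi$ and the cuts until both bounds hold, which takes at most three trials in expectation.

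Finally, run Algorithm 2 from $T_0$ with $\theta=\mathrm{adv}(T_0)/n$. Lemma A.2 needs Lemma A.1(b) only for the families $\mathcal P_t$ of the current tree, and we test these before each Step 2. A violation gives a tree better than $T_0$, and we restart from that tree. After polynomially many restarts, a run passes all tests and loses only $O(\varepsilon)\,\mathrm{adv}(T_0)$. This proves Theorem 2.1. ∎

## B Proof of the Lower Bound

### B.1 Notation and Proof Outline

In this appendix, $J\ge2$ is the smallest integer with $J^2\mathcal H\ge224h$, where $\mathcal H=\sum_{j\le J}1/j$. Then $J^2=O(h/\log h)$. Let $m=J^4$ and $V=[m]\cup U$, where $U$ is a set of $m$ further points. Divide $[m]$ into *windows*
$$I_j=(a_{j-1},a_j],\qquad a_j=j^2J^2,\qquad \lambda_j=|I_j|=(2j-1)J^2\qquad(1\le j\le J).$$

Let $P$ be a binary tree that splits off $1,2,\dots,m$ one at a time, in this order. Fix any tree $T$ of depth at most $h$. Its deficit
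$$\Delta(d)=Q_C(P)-Q_C(T)=\sum_{u<v}d_{uv}\bigl(K_T(u,v)-K_P(u,v)\bigr)$$
is linear in $d$.

For $z\in U$ and $u\in[m]$, let the *level* $\mathrm{lev}_z(u)\in\{0,\dots,h-1\}$ be the depth of $\mathrm{LCA}(u,z)$ in $T$. The triple $\{u,v,z\}$ is resolved as $vz|u$ exactly when $\mathrm{lev}_z(u)<\mathrm{lev}_z(v)$. Define
$$\mathrm{Inv}_z(a)=\#\{(u,v):u\le a<v\le m,\ \mathrm{lev}_z(u)\ge\mathrm{lev}_z(v)\}.$$
Let $\mathrm{Col}_z(j)$ be the fraction of pairs of distinct points in $I_j$ that have equal levels. Expectations below are over uniform $z\in U$.

We use two kinds of distances. The first penalizes inversions, and the second penalizes equal levels within a window.

### B.2 Auxiliary lemmas

**Lemma B.1.** *Let $d^{(a)}$ be $1$ on the pairs meeting $[a]$ and $0$ elsewhere. Then*
$$\Delta(d^{(a)})\ge\tfrac23\,m\,\mathbb E\,\mathrm{Inv}_z(a).$$

**Proof.** A triple with no points or at least two points in $[a]$ has three equal distances, so it contributes $0$. On a triple with exactly one point in $[a]$, the tree $P$ has the best possible score. If $(u,v)$ is counted by $\mathrm{Inv}_z(a)$, then $T$ does not resolve $vz|u$, and this triple contributes at least $2/3$. ∎

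**Lemma B.2.** *Let $d^{[j]}$ be $1/\binom{\lambda_j}2$ on the pairs inside $I_j$ and $0$ elsewhere. Then*
$$\Delta(d^{[j]})\ge\mathbb E\Bigl[\frac m3\,\mathrm{Col}_z(j)-\lambda_j-\frac2{\lambda_j}\mathrm{Inv}_z(a_{j-1})\Bigr].$$

**Proof.** Fix distinct $u,v\in I_j$. We have $K_P(u,v)\le a_{j-1}+\lambda_j$.

If $\mathrm{lev}_z(u)=\mathrm{lev}_z(v)$, then $z$ contributes at least $1/3$ to $K_T(u,v)$. A point $e\le a_{j-1}$ contributes $1$ whenever, for some $z$, its level is smaller than those of both $u$ and $v$. With $\iota_z(u)=\#\{e\le a_{j-1}:\mathrm{lev}_z(e)\ge\mathrm{lev}_z(u)\}$, this gives
$$K_T(u,v)\ge\frac m3\Pr[\mathrm{lev}_z(u)=\mathrm{lev}_z(v)]+a_{j-1}-\mathbb E[\iota_z(u)+\iota_z(v)].$$
Average over the pairs and use $\sum_{u\in I_j}\iota_z(u)\le\mathrm{Inv}_z(a_{j-1})$. ∎

### B.3 Proof of Theorem 3.1

Define distances, independent of $T$, by
$$d=\sum_{j=1}^J\frac{d_j}j,\qquad d_j=\frac{d^{[j]}}{\lambda_j}+\frac{3d^{(a_{j-1})}+72d^{(a_j)}}{m\lambda_j^2}.$$
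By Lemmas B.1 and B.2, $\Delta(d_j)\ge\mathbb E\,F_z(j)$, where
$$F_z(j)=\frac m{3\lambda_j}\mathrm{Col}_z(j)+\frac{48}{\lambda_j^2}\mathrm{Inv}_z(a_j)-1\ \ge\ -1.$$
Fix $z$. We show that $\sum_jF_z(j)/j\ge\mathcal H/2$.

Call window $j$ *ordered* if $\mathrm{Inv}_z(a_j)<\lambda_j^2/16$. Every other window has $F_z(j)\ge2$.

Sort the points of $I_j$ by level. Let $\mathrm{lo}_j$ and $\mathrm{hi}_j$ be the levels of the $\lceil\lambda_j/4\rceil$-th point from the beginning and from the end. If $i<j$ and $\mathrm{hi}_i\ge\mathrm{lo}_j$, then
$$\mathrm{Inv}_z(a_i)\ge\lambda_i\lambda_j/16\ge\lambda_i^2/16.$$
Hence the ranges $[\mathrm{lo}_j,\mathrm{hi}_j]$ of the ordered windows are disjoint. Their lengths $h_j=\mathrm{hi}_j-\mathrm{lo}_j+1$ sum to at most $h$.

At least half of the points of $I_j$ have levels in its range. By Cauchy–Schwarz, $\mathrm{Col}_z(j)\ge\frac1{4h_j}-\frac1{\lambda_j}$. Since $\lambda_j^2\ge m$,
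$$F_z(j)\ge\frac m{12\lambda_jh_j}-\frac43.$$
So $F_z(j)\ge1$ unless window $j$ is ordered and $h_j>m/(28\lambda_j)>J^2/(56j)$. These exceptional windows satisfy $\sum1/j\le56h/J^2$. Therefore
$$\sum_j\frac{F_z(j)}j\ge\mathcal H-\frac{112h}{J^2}\ge\frac{\mathcal H}2.$$
Averaging over $z$ gives $\Delta(d)\ge\mathcal H/2$.

The total weight of $d_j$ is at most
$$\frac1{\lambda_j}+\frac{75a_jn}{m\lambda_j^2}\le\frac{151}{J^2}.$$
Since $n=2J^4$, taking $w=-d$ gives
$$\mathrm{OPT}\le\max_{T^*}Q_C(T^*)\le302J^2\mathcal H.$$
Both $Q_C(T)$ and $\mathrm{adv}(T)$ fall short of their maxima by at least $\mathcal H/2$. This is at least a $1/(604J^2)=\Omega(\log h/h)$ fraction of either maximum. Taking $T$ to be a star shows that $\mathrm{OPT}>0$.

Finally, for small $\delta>0$, the matrix with diagonal entries $1$ and off-diagonal entries $-\delta d_{uv}$ is positive definite. It is therefore the Gram matrix of $n$ unit vectors. Their cosine similarities, scaled to $[0,1]$, are $(1-\delta d_{uv})/2$, and their squared distances are $2+2\delta d_{uv}$. By (F1), in both cases the advantage of every tree is a fixed positive multiple of its advantage for $w=-d$. ∎
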